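# A UNIFORM LIMIT THEOREM FOR THE OCCUPATION MEASURE OF A MARKOV CHAIN WITH A SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

For a stationary reversible Markov chain with absolute spectral gap $\beta$, the integral of an arbitrary real measurable function against the occupation measure at time $n$ is distributed like a sum of at least $\beta n/\log^C(\beta n)$ independent, identically distributed variables, up to an error $\log^C(\beta n)/(\beta n)$ in Kolmogorov distance. Here $\beta n\ge3$ and $C$ is an absolute constant. Consequently its law is within $(\beta n)^{-2/3}\log^C(\beta n)$ of an infinitely divisible law. Up to the logarithm, this extends the uniform limit theorem of Kolmogorov and Arak to Markov chains, and the exponent $2/3$ is best possible. Nonreversible chains are included when the gap is defined by the operator norm.

*AMS subject classifications.* 60F05, 60E07, 60J05.

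*Key words and phrases.* Markov chain, occupation measure, spectral gap, infinitely divisible law, regeneration.

## 1. Introduction

Let $X_0,X_1,\dots$ be a Markov chain on a measurable space $\mathcal X$, with transition kernel $\pi$, started from an invariant probability $\mu$. Let $\Pi$ be the projection of $L^2(\mu)$ on the constants, and suppose that
$$\beta=1-\|\pi-\Pi\|>0 .$$
For a reversible chain, $\beta$ is the absolute spectral gap. We make no other use of reversibility.

Let $L_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$ be the occupation measure. For measurable $f:\mathcal X\to\mathbb R$, we study the law $F_n$ of
$$S_n=n\int f\,dL_n=\sum_{i=1}^n f(X_i).$$
No moments are assumed. Laws are compared in the Kolmogorov distance $\rho$, the supremum of the difference of their distribution functions.

Some examples motivate the problem. Let the chain be a lazy random walk on a large weighted graph, and estimate $\mu(A)$ by $L_n(A)$. If $A$ is visited often, the error is roughly normal. If $A$ is visited rarely, the visits come in clumps and their number is roughly compound Poisson. With the Metropolis algorithm one also averages unbounded functions, such as likelihood ratios, and stable laws can appear. A single $f$ can show all these behaviors on different scales. Nevertheless, one likes to say that $n$ steps are worth about $\beta n$ independent observations. We ask in what sense this holds for every $f$.

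For tail bounds and bounded $f$ the answer is known. Gillman (1993) and Dinwoodie (1995) proved inequalities with exponent of order $\beta n\varepsilon^2$, uniformly in $f$ with values in $[0,1]$. These were sharpened by Lezaud (1998) and León and Perron (2004). Approximations to the distribution itself have lacked this uniformity. Dinwoodie pointed out the difficulty of extracting usable bounds from the limit theorems of Nagaev (1961) and Höglund (1974). The later normal, compound Poisson and stable approximations of Lezaud (2001), Erhardsson (1999) and Jara, Komorowski and Olla (2009) each need hypotheses that select one regime.

For independent summands there is a theorem without such hypotheses. Kolmogorov (1956) discovered that convolution powers approach the infinitely divisible laws uniformly in the underlying distribution. Arak found the exact rate [see Arak and Zaitsev (1988)]: there are absolute constants $c,C>0$ such that
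$$c\,k^{-2/3}\le\sup_F\ \inf_G\ \rho(F^{*k},G)\le C\,k^{-2/3},\tag{1.1}$$
where $F$ ranges over all laws on $\mathbb R$ and $G$ over the infinitely divisible laws. Analogues have been studied for two-state chains [Šliogere and Čekanavičius (2015)]. We know of none for general chains.

Our main result is Theorem 5.1. With $N=\beta n\ge3$, it gives a law $F$, depending on $\pi$, $f$ and $n$, and an integer $k\ge N/\log^CN$ such that
$$\rho(F_n,F^{*k})\le N^{-1}\log^CN .$$
If one further summand is allowed, namely a short run of the chain, the error can be made as small as $\exp(-N^c)$, with $k\ge N^{1-Cc}$. Theorem 5.2 then extends (1.1) to Markov chains, up to a logarithmic factor.

The regeneration method of Nummelin (1978) does not give these results, since $\beta$ does not bound any regeneration time. A walk on a large expander, for instance, need not mix within $n$ steps. We instead construct an approximate regeneration that preserves only the law of the sum. Section 2 contains the spectral estimates, and Section 3 shows that block sums have an arithmetic structure on every scale that matters. Section 4 uses this structure to replace a stretch of the chain by a *nonnegative* kernel of rank one.

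## 2. Spectral estimates

Constants $C$, and those implied by $O(\cdot)$, are absolute. We write $\langle g,g'\rangle=\int gg'\,d\mu$ and $g^\perp=g-\Pi g$. For a measure, $\|\cdot\|$ is the total variation norm. Let $\pi_tg=\pi(e^{itf}g)$, so that $\pi_t^ag(x)=E_x[e^{itS_a}g(X_a)]$, and put
$$\Delta_a(t)=1-|Ee^{itS_a}|^2 .$$

**LEMMA 2.1.** *If $b\ge1/\beta$ and $0\le a\le b$, then $\|\pi_t^{2b}\|^2\le1-\Delta_a(t)/12$.*

PROOF. Let $\|g\|=1$, $g_j=\pi_t^jg$ and $s=1-\|g_{2b}\|^2$. The definition of $\beta$ gives $\|g_{j-1}\|^2-\|g_j\|^2\ge\beta\|g_j^\perp\|^2$. Hence $\sum_{j=1}^{2b}\|g_j^\perp\|^2\le sb$, and some $j\in[1,b]$ has $\|g_j^\perp\|^2+\|g_{j+a}^\perp\|^2\le2s$. Also
$$E|e^{itS_a}g_j(X_a)-g_{j+a}(X_0)|^2=\|g_j\|^2-\|g_{j+a}\|^2\le s .$$
By the triangle inequality, $E|e^{itS_a}\mu(g_j)-\mu(g_{j+a})|^2\le9s$. Since $|\mu(g_j)|^2\ge1-3s$, we get $(1-3s)\Delta_a\le9s$, and so $\Delta_a\le12s$. □

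**LEMMA 2.2.** *If $\mathcal E$ is an event determined by $X_1,\dots,X_j$, the operator $g\mapsto E_x[1_{\mathcal E}\,g(X_j)]$ has norm at most $2P(\mathcal E)^{1/4}+(1-\beta)^j$.*

PROOF. For nonnegative unit vectors $g,g'$ and $u>0$,
$$E[g'(X_0)1_{\mathcal E}\,g(X_j)]\le uP(\mathcal E)^{1/2}+\langle g'1_{\{g'>u\}},\pi^jg\rangle\le uP(\mathcal E)^{1/2}+u^{-1}+(1-\beta)^j .$$
Optimize over $u$. □

Let $s_2(T)$ be the distance from an operator $T$ to the operators of rank at most one. Then $\|T\|s_2(T)$ is the norm of the exterior square of $T$, and is therefore submultiplicative. As $s_2(\pi_t)\le1-\beta$,
$$s_2(\pi_t^b)\le(1-\beta)^{b/2}.\tag{2.1}$$
The matrix elements of $T\Pi T-\langle1,T1\rangle T$ are $2\times2$ minors of $T$. Applying this to a power of a contraction $T$ gives
$$\|T^j\Pi T^j-\langle1,T^j1\rangle T^j\|\le s_2(T)^j.\tag{2.2}$$

## 3. Block sums

In Sections 3 and 4, $N=\beta n$, and $K$ is an even integer exceeding a suitable absolute constant, with
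$$K\ge\log N,\qquad N\ge K^{1000}.$$
Put $D=K^3$ and $b=\lceil2K/\beta\rceil$, so that $(1-\beta)^b\le N^{-2}$. Divide the $n$ steps into $M$ full blocks of length $b$, followed by a short block of length $a<b$. Then $N/(4K)\le M\le N/(2K)$. Let $\Delta=\Delta_a+\Delta_b$ and $\psi=M\Delta/200$. Lemma 2.1 gives
$$\|\pi_t^{2b}\|\le e^{-\Delta(t)/48},\qquad|\hat F_n(t)|\le e^{-\psi(t)}.\tag{3.1}$$

Let $\phi_h$ be the Fejér probability density, whose Fourier transform is $(1-|x|/h)_+$, and set $q(h)=\int e^{-\psi}\phi_h$. The function $q$ is continuous and tends to $1$ as $h\to\infty$. Esseen's inequality bounds the mass of any interval of length $h$ by $Ch\int_{|t|\le1/h}|\hat F_n|$. Thus
$$\sup_xP(x\le S_n\le x+h)\le Cq(h).\tag{3.2}$$

Fix any $h>0$ with $q(h)\ge e^{-10K}$. The next lemma is a version of a lemma of Arak [Arak and Zaitsev (1988), Chapter II]; compare also Chang (2002). Given reals $v_1,\dots,v_r$, write
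$$\mathcal P(u)=\Big\{\sum n_iv_i:\ n_i\in\mathbb Z,\ |n_i|\le u\Big\}.$$

**LEMMA 3.1.** *There are $v_1,\dots,v_r$, with $r\le CK$, such that each of $S_a$ and $S_b$ is within $h$ of $\mathcal P(1)$ with probability at least $1-CK^2/N$. The $v_i$ lie in a bounded set that does not depend on $h$.*

PROOF. Let $\mathbb M$ denote the mean in $t$ under the density $e^{-\psi}\phi_h/q(h)$. By Jensen's inequality $\mathbb M\psi\le\log\mathbb Me^\psi\le10K$, so $\mathbb M\Delta\le CK^2/N$.

Fix a bounded interval $\mathcal I$ containing each of $S_a,S_b$ with probability at least $1-1/N$. We have $\Delta_b(t)=E[1-\cos t(S_b-S_b')]$ for an independent copy $S_b'$. By Markov's inequality there is therefore $y_b\in\mathcal I$ such that, outside an event of probability $CK^2/N$, the difference $S_b-y_b$ belongs to
$$\mathcal V=\{v\in\mathcal I-\mathcal I:\ \mathbb M\cos tv\ge1/2\}.$$
The same holds for $S_a$ and some $y_a$.

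Suppose $v_1,\dots,v_r\in\mathcal V$ satisfy $|\sum\epsilon_iv_i|>h$ for all nonzero $\epsilon\in\{0,\pm1\}^r$. Then $\prod(1+\frac14\cos tv_i)$ has integral $1$ against $\phi_h$. Since $\log(1+x/4)\ge x/4-1/16$ on $[-1,1]$,
$$r/16\le\mathbb M\log\prod(1+\tfrac14\cos tv_i)\le\log(1/q(h))\le10K .$$
Take a maximal such family. Every point of $\mathcal V$ is within $h$ of some $\sum\epsilon_iv_i$. Now adjoin $y_a$ and $y_b$. □

Call a block *ordinary* if its sum is within $h$ of $\mathcal P(1)$. Its *rounded sum* $Y$ is then the nearest point of $\mathcal P(1)$, the smaller one in case of a tie. For other blocks, $Y$ is the sum itself.

We have $2^D>(D+1)|\mathcal P(DN)|$, since the right side is $e^{O(K^2)}$. By the pigeonhole principle, any $y_1,\dots,y_D\in\mathcal P(N)$ satisfy a relation
$$\sum\epsilon_iy_i=0,\qquad\sum\epsilon_i=0,\qquad0\ne\epsilon\in\{0,\pm1\}^D.\tag{3.3}$$

**LEMMA 3.2.** *Let $U$ be a random variable with values in $\mathcal P(N)$, and let $s$ be a positive integer. There is a set $G$ of its values, with $P(U\notin G)\le2D/s$, such that*
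$$|e^{ity}-Ee^{itU}|\le4s\,(1-|Ee^{itU}|^2)^{1/2}\qquad(y\in G,\ t\in\mathbb R).$$

PROOF. Let $U_1,\dots,U_s$ be independent copies of $U$. Say that $y$ is represented before $j$ if $y=\sum_{i<j}\epsilon_iU_i$ with $\epsilon_i\in\{0,\pm1\}$ and $\sum\epsilon_i=1$. By (3.3), there are fewer than $D$ indices $j$ for which $U_j$ is not represented before $j$. So for some fixed $j$ this happens with probability at most $D/s$. Let $G$ consist of the values represented before that $j$ with probability greater than $1/2$. Then $P(U\notin G)\le2D/s$.

Write $Ee^{itU}=\omega|Ee^{itU}|$ with $|\omega|=1$, and $\sigma^2=1-|Ee^{itU}|^2$. Then $E|e^{itU}-\omega|^2\le2\sigma^2$, so $\sum_i|e^{itU_i}-\omega|\le3s\sigma$ with probability at least $1/2$. For $y\in G$ this event meets the event that $y$ is represented. Hence $|e^{ity}-\omega|\le3s\sigma$. Finally, $|\omega-Ee^{itU}|\le\sigma$. □

Put $\tau=1/(Nh)$. By a *noise* we mean an independent variable with density $\phi_\tau$. It exceeds $u$ in modulus with probability at most $2/(\tau u)$. A sum of at most $N$ noises therefore exceeds $e^{5K}/\tau$ in modulus with probability at most $2e^{-3K}$. Let $\mathcal N$ be the $(e^{5K}/\tau)$-neighborhood of $\mathcal P(N)$. Its Lebesgue measure satisfies
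$$\tau|\mathcal N|\le e^{CK^2}.\tag{3.4}$$

The next lemma turns Fourier bounds into total variation bounds. It uses Markov's inequality for polynomials in the manner of Nisan and Szegedy (1994).

**LEMMA 3.3.** *Let $Z$ be a law on $\mathcal P(N/2)$. Let $\eta$ be the convolution of a law on $\mathcal P(N/2)$ with at least one and at most $N$ copies of $\phi_\tau$. Let $I\ge2D^2$ be an integer, and suppose that $|\hat\eta(t)|\le2e^{-D}$ whenever $|\hat Z(t)-1|>1/(2I)$. Then*
$$\|Z*\eta-\eta\|\le4D^2/I+Ce^{-3K}.$$

PROOF. A real polynomial $Q$ of degree at most $D$ satisfies $\max|Q'|\le2D^2I^{-1}\max|Q|$ on $[0,I]$. It follows that $\max|Q|\le2\max_j|Q(j)|$, where $j=0,\dots,I$, and that
$$|Q(1)-Q(0)|\le4D^2I^{-1}\max_j|Q(j)| .$$
By the Hahn–Banach theorem there are reals $c_j$, with $\sum|c_j|\le4D^2/I$, such that $Q(1)-Q(0)=\sum c_jQ(j)$ for all these $Q$. Expanding $e^{j\log\zeta}$ to order $D$ in $j$ gives
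$$\zeta-1=\sum c_j\zeta^j+O(e^{-D})\qquad\text{for }|\zeta-1|\le1/(2I).$$
Thus the transform of $(Z-\delta_0-\sum c_jZ^{*j})*\eta$ is $O(e^{-D})$ and vanishes off $[-\tau,\tau]$. This measure has density $O(\tau e^{-D})$. By (3.4), the variation of $Z*\eta-\eta$ on $\mathcal N$ is at most $4D^2/I+e^{-3K}$. Off $\mathcal N$ it is at most $4e^{-3K}$. □

The last lemma shows that a long binomial distribution absorbs an analytic factor with almost no loss of positivity.

**LEMMA 3.4.** *Let $d\le D$ and $R=D^{17}$. Let $\Theta$ be analytic on the polydisc $|\zeta_i-1|\le D^{-5}$, $i\le d$, and real at real points, with $|\Theta|\le2$ and $\Theta(1,\dots,1)\ge1$. There is a polynomial $Q$ with nonnegative coefficients, of degree at most $R$ in each variable, such that*
$$Q(\zeta)=\Theta(\zeta)\prod_{i\le d}\Big(\frac{1+\zeta_i}2\Big)^R+O(e^{-D})$$
*whenever $|\zeta_i|=1$ and $|\zeta_i-1|\le D^{-6}$ for all $i$.*

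PROOF. Put $x_i=(\zeta_i-1)/(\zeta_i+1)$ and expand $\Theta=\sum c_\alpha x^\alpha$ on $|x_i|\le D^{-5}/3$. The $c_\alpha$ are real, and $|c_\alpha|\le2(3D^5)^{|\alpha|}$. Each homogeneous part is bounded by $2$ on this polydisc. At the points in question, the terms with $|\alpha|>D$ therefore contribute $O(e^{-D})$.

For each $i$ take $R$ independent fair signs, divided into $D$ groups of size $D^{16}$. Let $n_i$ be the number of plus signs, and let $e_{ij}$ be the average of the $j$th group. Then
$$E[e_{i1}\cdots e_{ij}\,\zeta_i^{n_i}]=x_i^j\Big(\frac{1+\zeta_i}2\Big)^R .$$
So the truncated series times the binomial factors equals $E[\Xi\prod\zeta_i^{n_i}]$, where
$$\Xi=\sum_{|\alpha|\le D}c_\alpha\prod_i\prod_{j\le\alpha_i}e_{ij}.$$
If all $|e_{ij}|\le D^{-7}$, then $|\Xi-c_0|\le2\sum_{j\ge1}(3/D)^j<1$, and $\Xi>0$. By Hoeffding's inequality the complementary event has probability at most $2D^2e^{-D^2/2}$. Since always $|\Xi|\le4(3D^6)^D$, we get $E\Xi^-\le e^{-D}$. Take $Q(\zeta)=E[\Xi^+\prod\zeta_i^{n_i}]$. □

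## 4. Regeneration

A *kernel* will be a nonnegative kernel $A(x,dx',dy)$ from $\mathcal X$ to $\mathcal X\times\mathbb R$. Kernels are multiplied by composing in the state and convolving in $y$. Their transforms
$$\hat A(t)g(x)=\int e^{ity}g(x')\,A(x,dx',dy)$$
then multiply as operators. We write $\mu A1$ for the measure on $\mathbb R$ obtained by integrating out both states, and identify $\Pi$ with the kernel $\mu(dx')\delta_0(dy)$.

Apply Lemma 3.2, with $s=D^5$, to the rounded sum of a full block conditioned to be ordinary. Call a full block *good* if $Y\in G$. Since $\tau h=1/N$, we obtain $P(Y\notin G)\le3D^{-4}$ and
$$|e^{ity}-e^{ity'}|\le CD^5\big(\sqrt{\Delta(t)}+1/N\big)\qquad(y,y'\in G,\ |t|\le\tau).\tag{4.1}$$
Let $T_o$ and $T_G$ give the law of $(X_b,Y)$ given $X_0$, restricted to ordinary and to good blocks respectively. Put $J=D^2+1$, $w=D^{53}$ and
$$V=T_G^D,\qquad W=\phi_\tau*T_o^w,\qquad A=V(WV)^J,\qquad p=\mu VWV1 .$$
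The measure $p$ has mass $1-O(D^{-3})$. Let $\bar p=p/\|p\|$.

A *window* is a run of $Jw+(J+1)D\le2D^{55}$ full blocks. Its sum is defined as the total of its rounded block sums and $J$ noises. Its kernel is $A+B$, where $B$ corresponds to the event that some block violates the restrictions in $A$. This event has probability $O(1/D)$, so Lemma 2.2 gives
$$\|\hat B(0)\|\le\theta:=10^{-3}.\tag{4.2}$$

**LEMMA 4.1.** *There is a measure $\nu=p*\nu'$, with $\nu'\ge0$ and $\|\nu'\|\le3$, such that the kernel $A^\circ=\nu*V\Pi V$ satisfies*
$$\|\hat A(t)-\hat A^\circ(t)\|\le Ce^{-D}\qquad(t\in\mathbb R).$$

PROOF. Call $t$ *major* if $|t|\le\tau$ and $\Delta(t)\le D^{-51}$, and *minor* otherwise. For $|t|\le\tau$, Lemmas 2.2 and 3.1 give $\|\hat T_o(t)-\pi_t^b\|\le1/w$. By (3.1),
$$\|\hat W(t)\|\le(e^{-\Delta/48}+2/w)^{w/2}\le5e^{-w\Delta/96}.$$
Also $\hat W(t)=0$ for $|t|>\tau$. So $\|\hat A(t)\|$ and $|\hat p(t)|$ are at most $e^{-D}$ for minor $t$, and there the conclusion holds for any $\nu'$ of mass at most $3$.

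Fix $y_0\in G$. Take a maximal family $u_1,\dots,u_d\in G-y_0$ having no nontrivial relation with coefficients $0,\pm1$. By (3.3), $d<D$. Each element of $G-y_0$ is a combination of the $u_i$ with coefficients $0,\pm1$, and we fix one such representation. With $\zeta_i=e^{itu_i}$, this gives
$$\gamma(t):=\langle1,\hat V(t)1\rangle=e^{itDy_0}\,\Gamma(\zeta).$$
Here $\Gamma$ is a Laurent polynomial with nonnegative coefficients, whose sum lies in $[1-3D^{-3},1]$. The absolute values of the exponents in each monomial add up to at most $D^2$. Hence $\Gamma=1+O(D^{-3})$ on the polydisc of Lemma 3.4, and that lemma applies to $\Theta=\Gamma^{-(J+1)}$. Let $Q$ be the resulting polynomial.

For major $t$, (4.1) gives
$$|e^{it(y-y_0)}-1|\le D^{-20}/2\qquad(y\in G).\tag{4.3}$$
With Lemma 2.2 this shows that $\|\hat T_G(t)-e^{ity_0}\Pi\|\le1/100$. By (2.2), $\hat V=\gamma^{-1}\hat V\Pi\hat V+O(100^{-D})$. Substituting for each of the $J+1$ factors $V$ in $A$, we get
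$$\hat A=\hat p^{\,J}\gamma^{-(J+1)}\,\hat V\Pi\hat V+O(e^{-D}).\tag{4.4}$$

It remains to approximate the scalar in (4.4) by the transform of a nonnegative measure. By (4.3), Lemma 3.3 applies with $\eta=\bar p$, $Z=\delta_{u_i}$ and $I=D^{20}$. It yields $R\|p*\delta_{u_i}-p\|\le1/3$. Identify $p$ with its density and put
$$p_i(x)=\min_{0\le j\le R}p(x+ju_i).$$
Then $\|p\|-\|p_i\|\le1/3$. Let $\kappa_i$ be the law of $u_i$ times a Binomial$(R,1/2)$ variable. Since $p_i*\delta_{ju_i}\le p$ for $0\le j\le R$,
$$p=\kappa_i*p_i+p_i',\qquad p_i'\ge0,\qquad\|p_i'\|\le1/3 .$$
In the expansion of $p^{*D}$, every term except $(p_i')^{*D}$ has $\kappa_i$ as a factor. Using $D$ factors of $p^{*D^2}$ for each $i$, we find
$$p^{*D^2}=\kappa_1*\cdots*\kappa_d*p_*+p',$$
with $p_*\ge0$, $\|p_*\|\le1$ and $\|p'\|\le D3^{-D}\le e^{-D}$. Define $\nu'$ by
$$\hat\nu'(t)=\hat p_*(t)\,Q(\zeta)\,e^{-it(J+1)Dy_0}.$$
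This measure is nonnegative and has mass at most $3$. For major $t$, Lemma 3.4 gives $\hat p\,\hat\nu'=\hat p^{\,J}\gamma^{-(J+1)}+O(e^{-D})$. Now use (4.4). □

Group the blocks into as many windows as possible, say $l$. Let $T_*$ be the kernel of the rounded sum of the remaining blocks. For $0\le j\le l$ put
$$\Phi_j=\mu(A+B)^jT_*1,\qquad\Phi_j^\circ=\mu(A^\circ+B)^jT_*1 .$$
By Lemma 4.1,
$$\|\hat A^\circ(0)+\hat B(0)\|^N\le2,\qquad\|\Phi_j^\circ\|=1+O(Ne^{-D}).\tag{4.5}$$

Closeness of transforms does not in general imply closeness in $\rho$. To pass from one to the other we use monotone bracketing, much as Meka and Zuckerman (2013) do for halfspaces.

**LEMMA 4.2.** *For $j\le l$, $\rho(\Phi_j,\Phi_j^\circ)\le Ce^{-2K}$.*

PROOF. Replace $A$ by $A^\circ$ one window at a time, from left to right. It suffices to show that one replacement changes the mass of $(-\infty,c]$ by $O(e^{-3K})$.

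To the left of the window stands a nonnegative measure $\lambda$ on $\mathcal X\times\mathbb R$. By (4.5), its first marginal has a $\mu$-density of norm at most $2$. To the right stands a probability kernel $\lambda'(x',dy)$. Write $\lambda(dx\times H)=g_H(x)\mu(dx)$ for $H\subset\mathbb R$.

Both $A$ and $A^\circ$ have densities in $y$, which are positivity preserving operators $A_y$ and $A^\circ_y$. Their transforms vanish off $[-\tau,\tau]$, and the density of $\nu$ is at most $\tau$. Hence
$$\|A_y-A_y^\circ\|\le C\tau e^{-D},\qquad0\le A_y^\circ g\le\tau\mu(g)\quad(g\ge0).\tag{4.6}$$

Partition $\mathbb R$ into $O(e^{D/2})$ cells $H$, each a point or an open interval with $\mu(g_H)\le e^{-D/2}$. Fix $y$ and put
$$g_H^+(x')=\lambda'(x',(-\infty,c-y-\inf H]),\qquad g_H^-(x')=\lambda'(x',(-\infty,c-y-\sup H]).$$
The contribution of $y$ to the mass of $(-\infty,c]$ lies between the two sums $\sum_H\langle g_H,A_yg_H^\pm\rangle$. The same is true with $A_y^\circ$. By (4.6), changing $A_y$ to $A_y^\circ$ changes either sum by $O(\tau e^{-D/2})$.

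The two sums for $A_y^\circ$ differ by at most $\tau\sum_H\mu(g_H)\mu(g_H^+-g_H^-)$. This is at most $\tau e^{-D/2}$, because point cells contribute nothing and $\sum_H(g_H^+-g_H^-)\le1$. By (3.4), the total change from $y\in\mathcal N$ is thus $O(e^{-3K})$.

From every state, $A$ gives mass at most $2e^{-3K}$ to $y\notin\mathcal N$. By Lemma 4.1 at $t=0$ and (4.6), the corresponding operator for $A^\circ$ differs by $O((1+\tau|\mathcal N|)e^{-D})$. So $y\notin\mathcal N$ contributes $O(e^{-3K})$ both before and after the replacement. □

The modified process regenerates, but at random times. We obtain identically distributed pieces of fixed length by arranging its cycles around a circle.

**LEMMA 4.3.** *Let $m=D^2$, $k=\lfloor l/m\rfloor-2$ and $l'=l-km$. There is a law $H$, having $\bar p$ as a convolution factor, such that*
$$\rho(\Phi_l,H^{*k}*\Phi_{l'})\le Ce^{-2K}.$$

PROOF. Write $A^\circ=\alpha\alpha'$, where $\alpha=\nu*V1$ and $\alpha'=\mu V$. The nonnegative measures $\Lambda_i=\alpha'B^{i-1}\alpha$ satisfy $\|\Lambda_i\|\le3\theta^{i-1}$ by (4.2). Lemma 4.1 at $t=0$ gives $\|\Lambda_1\|=1+O(1/D)$. Put $U_0=\delta_0$ and
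$$U_j=\alpha'(A^\circ+B)^{j-1}\alpha=\sum_{i_1+\dots+i_e=j}\Lambda_{i_1}*\cdots*\Lambda_{i_e},$$
the sum being over all compositions of $j$. By (4.5), $\|U_j\|\le6$ for $j\le N$. Let $U_j'$ be the same sum restricted to parts at most $D$. Summing over the position and size of a larger part gives $\|U_j-U_j'\|\le CN\theta^D\le e^{-D}$. With the same restriction, define
$$H_0=\sum_{i_1+\dots+i_e=m}i_1\,\Lambda_{i_1}*\cdots*\Lambda_{i_e}.$$

Replace $\Lambda_i$ by $\|\Lambda_i\|x_i$, where $x_1,\dots,x_D$ are complex numbers of modulus one, and let $g(s)=\sum_{i\le D}\|\Lambda_i\|x_is^i$. Then $U_j'$ becomes the coefficient of $s^j$ in $1/(1-g)$, and $H_0$ becomes that of $s^m$ in $sg'/(1-g)$.

On $|s|=2$ we have $\big|1-\|\Lambda_1\|x_1s\big|\ge0.8$, while the other terms of $g$ total at most $0.02$. By Rouché's theorem, $1-g$ has exactly one zero $1/z$ in $|s|<2$. At this zero $|sg'(s)-1|\le0.02$. The residue theorem gives
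$$U_j'=cz^j+O(2^{-j}),\qquad H_0=z^m+O(2^{-m}),\qquad1/2\le|c|\le2 .$$
Since $|U_j'|\le6$, we have $|z|^j\le C$ for $j\le N$. Hence $U'_{j+m}-H_0U'_j=O(2^{-m})$ for $m\le j\le N-m$.

The left side is a polynomial in $x_1,\dots,x_D$ with at most $(N+1)^D$ coefficients. Each is bounded by the maximum of the polynomial on the torus. Returning to measures, we conclude that
$$\|U_{j+m}-H_0*U_j\|\le C(N+1)^D2^{-m}+Ce^{-D}\le Ce^{-D}.\tag{4.7}$$

Decomposing at the first and last factors $A^\circ$ gives
$$\Phi_j^\circ=\mu B^jT_*1+\sum_{i+i'<j}(\mu B^i\alpha)*U_{j-1-i-i'}*(\alpha'B^{i'}T_*1).$$
Let $2m\le j\le l-m$. By (4.2), the first term and the terms with $i+i'\ge m$ have total mass $O(e^{-D})$, both here and for $j+m$. Applying (4.7) to the other terms gives $\|\Phi^\circ_{j+m}-H_0*\Phi_j^\circ\|\le Ce^{-D}$.

By (4.5), it follows that $\|H_0\|=1+O(Ne^{-D})$. Put $H=H_0/\|H_0\|$. Iteration gives $\|\Phi_l^\circ-H^{*k}*\Phi^\circ_{l'}\|\le CN^2e^{-D}$, and Lemma 4.2 yields the bound. Every $\Lambda_i$ has $p$ as a factor, so $H$ has $\bar p$ as a factor. □

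## 5. The uniform limit theorem

Recall that the chain is stationary, that $\beta=1-\|\pi-\Pi\|$, and that $f$ is any real measurable function.

**THEOREM 5.1.** *There is an absolute constant $C$ such that the following hold whenever $N=\beta n\ge3$.*

(a) *For every $K\ge\log N$ there are a law $H$ and integers $k\ge N/K^C$ and $n'\le K^C/\beta$ such that*
$$\rho(F_n,H^{*k}*F_{n'})\le e^{-K}.$$

(b) *There are a law $F$ and an integer $k\ge N/\log^CN$ such that*
$$\rho(F_n,F^{*k})\le N^{-1}\log^CN .$$

PROOF. In (b) take $K=\log N$. Since $K\ge\log3>1$, we may increase $K$ by a bounded amount at the cost of changing $C$. So assume that $K$ is a large even integer. If $N<K^{1000}$, take $k=1$, $n'=n$, $H=\delta_0$ and $F=F_n$.

Otherwise Sections 3 and 4 apply, for any $h$ with $q(h)\ge e^{-10K}$. Take $k,l',H$ from Lemma 4.3, and let $n'$ be the number of steps represented by $\Phi_{l'}$. Then $k\ge N/K^{173}$ and $n'\le K^{173}/\beta$, and neither depends on $h$.

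Put $h_1=2e^{7K}h$. Say that a law $\Psi$ is *$\varepsilon$-close* if the distribution functions satisfy
$$F_n(x-h_1)-\varepsilon\le\Psi(x)\le F_n(x+h_1)+\varepsilon\qquad(x\in\mathbb R).\tag{5.1}$$
Rounding and noise move a sum by at most $h_1/2$, except with probability $2e^{-3K}$. By Lemma 4.3, $H^{*k}*F_{n'}$ is therefore $Ce^{-2K}$-close.

*Absorbing the last factor.* Let $Z_0$ be the law of the total of the rounded block sums over $n'$ steps, conditioned on all these blocks being ordinary. There are at most $K^C$ blocks, so $H^{*k}*Z_0$ is $(K^C/N)$-close.

Each of $e^{itS_a}$ and $e^{itS_b}$ is within $\sqrt{2\Delta(t)}$, in $L^2$, of a constant of modulus one. The triangle inequality then gives $(1-|\hat Z_0(t)|^2)^{1/2}\le K^C(\sqrt{\Delta(t)}+1/N)$ for $|t|\le\tau$. Lemma 3.2, with $s=4D$, provides an atom $y$ of $Z_0$ such that $Z=Z_0*\delta_{-y}$ satisfies
$$|\hat Z(t)-1|\le K^C\big(\sqrt{\Delta(t)}+1/N\big)\qquad(|t|\le\tau).\tag{5.2}$$

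We also claim that
$$|\hat p(t)|/\|p\|\le e^{-\Delta(t)/48}+K^C/N\qquad(|t|\le\tau).\tag{5.3}$$
Write $\hat p(t)=\langle g',\hat W(t)g\rangle$, where $g$ and $g'$ come from the two factors $V$. They are bounded by $1$, and their $L^1$ norms are at most $\gamma(0)$. Removing the rounding and the restriction to ordinary blocks gives
$$|\hat p(t)|\le|\langle g',\pi_t^{bw}g\rangle|+K^C/N .$$
By (2.1) there is an operator $T_1$ of rank at most one with $\|\pi_t^b-T_1\|\le2/N$. We have $T_1^w=z^{w-1}T_1$ for a scalar $z$, and $|z|^2\le\|T_1^2\|\le e^{-\Delta/48}+C/N$ by (3.1). Moreover,
$$|\langle g',T_1g\rangle|\le\langle|g'|,\pi^b|g|\rangle+2/N\le\gamma(0)^2+3/N .$$
Thus $|\hat p(t)|\le e^{-\Delta/48}\gamma(0)^2+K^C/N$. Since $\|p\|=\gamma(0)^2+O(K^C/N)$, this proves (5.3).

Let $\eta=\bar p^{\,*\lfloor k/2\rfloor}$. By (5.3), $|\hat\eta(t)|\le e^{-D}$ unless $|t|\le\tau$ and $\Delta(t)\le K^C/N$. In the latter case (5.2) gives $|\hat Z(t)-1|\le K^C/\sqrt N$. Lemma 3.3, with $I$ of order $\sqrt N/K^C$, now yields
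$$\|(Z-\delta_0)*\eta\|\le K^C/\sqrt N .$$
(If this $I$ is less than $2D^2$, the bound is trivial after enlarging $C$.)

Define the probability measure
$$F=H*\big((1-k^{-1})\delta_0+k^{-1}Z\big)*\delta_{y/k}.$$
Since $\eta*\eta$ is a factor of $H^{*k}$, the binomial theorem gives
$$\|F^{*k}-H^{*k}*Z_0\|\le\sum_{j\ge2}\binom kjk^{-j}\,\|(Z-\delta_0)^{*j}*H^{*k}\|\le\|(Z-\delta_0)*\eta\|^2\sum_{j\ge2}\frac{2^{j-2}}{j!}.$$
Hence $F^{*k}$ is $(K^C/N)$-close.

*The choice of $h$.* Suppose that $q(h)=e^{-10K}$ for some $h$, and use this $h$. By (3.2), intervals of length $h_1$ have $F_n$-mass $O(e^{-3K})$. So (5.1) gives $\rho(F_n,\Psi)\le\varepsilon+Ce^{-3K}$, and both parts follow.

Otherwise $q(h)>e^{-10K}$ for all $h$, and we let $h\to0$. The laws $H$ and $F$ remain tight. Indeed, they are built by boundedly many sums and convolutions from two kinds of measures. The first kind are dominated by laws of sums of the chain with vanishing rounding and noise. The second kind have bounded mass and, by Lemma 3.1, bounded support. Pass to weak limits along a subsequence. Since $h_1\to0$, (5.1) gives the required bounds at common continuity points, and hence everywhere by right continuity. □

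**THEOREM 5.2.** *There is an absolute constant $C$ such that, whenever $\beta n\ge3$, some infinitely divisible law $G$ satisfies*
$$\sup_u\Big|P\Big\{\int f\,dL_n\le u\Big\}-G(u)\Big|\le\frac{\log^C(\beta n)}{(\beta n)^{2/3}} .$$
*The exponent $2/3$ cannot be increased.*

PROOF. Apply the upper bound in (1.1) to the law $F^{*k}$ of Theorem 5.1(b), and rescale by $1/n$. An independent sequence has $\beta=1$, so the last assertion follows from the lower bound in (1.1). □

For a chain started at a state $x$ of mass $\mu_x>0$, the law of $S_{j+n}-S_j$ is within $(1-\beta)^j/\sqrt{\mu_x}$ of $F_n$. Both theorems therefore hold, with this extra error, once $j$ steps are discarded.

Three examples show the role of the hypotheses. Each rests on the fact that a bounded nondegenerate law is not a weak limit of infinitely divisible laws. First, for the symmetric two-state chain with second eigenvalue $1-\beta$ and $\beta n$ fixed, the occupation of a state has such a limit, so $\beta n$ must be large. Second, for the two-state chain of period two and odd $n$, the sum $S_n$ takes two values, so $1-\lambda_2$ cannot replace the absolute gap. Third, let $X_i=(\xi_{i-1},\xi_i)$ for fair bits $\xi_i$, and $f(X_i)=\xi_i-\xi_{i-1}$. Then $\pi^2=\Pi$ but $S_n=\xi_n-\xi_0$, so without reversibility even exact mixing in two steps is not enough.

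The exponent $C$ produced by the proof is large, and we have not tried to reduce it. We do not know whether the logarithm in Theorem 5.2 can be removed.

## REFERENCES

ARAK, T. V. and ZAITSEV, A. YU. (1988). Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.* **174**.

CHANG, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.* **113** 399–419.

DINWOODIE, I. H. (1995). A probability inequality for the occupation measure of a reversible Markov chain. *Ann. Appl. Probab.* **5** 37–43.

ERHARDSSON, T. (1999). Compound Poisson approximation for Markov chains using Stein's method. *Ann. Probab.* **27** 565–596.

GILLMAN, D. (1993). A Chernoff bound for random walks on expander graphs. In *Proc. 34th IEEE Symposium on Foundations of Computer Science* 680–691.

HÖGLUND, T. (1974). Central limit theorems and statistical inference for finite Markov chains. *Z. Wahrsch. Verw. Gebiete* **29** 123–151.

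JARA, M., KOMOROWSKI, T. and OLLA, S. (2009). Limit theorems for additive functionals of a Markov chain. *Ann. Appl. Probab.* **19** 2270–2300.

KOLMOGOROV, A. N. (1956). Two uniform limit theorems for sums of independent random variables. *Theory Probab. Appl.* **1** 384–394.

LEÓN, C. A. and PERRON, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* **14** 958–970.

LEZAUD, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* **8** 849–867.

LEZAUD, P. (2001). Chernoff and Berry–Esséen inequalities for Markov processes. *ESAIM Probab. Statist.* **5** 183–201.

MEKA, R. and ZUCKERMAN, D. (2013). Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.* **42** 1275–1301.

NAGAEV, S. V. (1961). More exact statements of limit theorems for homogeneous Markov chains. *Theory Probab. Appl.* **6** 62–81.

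NISAN, N. and SZEGEDY, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

NUMMELIN, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43** 309–318.

ŠLIOGERE, J. and ČEKANAVIČIUS, V. (2015). Two limit theorems for Markov binomial distribution. *Lith. Math. J.* **55** 451–463.
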